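# Near-Optimal Shortest-Path Oracle Complexity of Monotone Lipschitz Traffic Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to logarithmic factors, how many all-or-nothing (shortest-path) assignments are needed to compute a traffic equilibrium when the link costs have no potential. Suppose that the network has $m$ links, unit total demand and routes of at most $H$ links. Suppose also that the link costs are nonnegative, monotone and $L$-Lipschitz on $\{x\in[0,1]^m:\sum_a x_a\le H\}$. Then average excess cost $\varepsilon$ can be reached with
$$\widetilde{\mathcal O}\big(\min\{LH^{3/2}/\varepsilon,\ L^2H^2/\varepsilon^2\}\big)$$
assignments, where $m$ enters only through $\sqrt{\log(em/H)}$. Only assignments are counted; cost evaluations and arithmetic are not. On sufficiently large networks we prove a matching lower bound, up to logarithms, for methods that load only routes they have generated. For random demand, with one scenario per assignment and an oracle that accepts signed weights, a reflected single-loop method reaches the optimal expected excess cost $\Theta(LH/\sqrt N)$ for the mean demand after $N$ assignments.

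**Keywords** Monotone inclusion · Linear minimization oracle · Simplicial decomposition · Gaussian width · Traffic flow network

**Mathematics Subject Classification** 90C33 · 90C60 · 90B20 · 47H05

## 1 Introduction

Let $X\subset\mathbb R^m$ be a compact convex set with normal cone operator $\mathcal J$, and let $\mathcal K$ be monotone and Lipschitz continuous. We study the inclusion
$$\text{find } x\in X \text{ such that } 0\in(\mathcal J+\mathcal K)x. \tag{1}$$
Its solutions are the zeros in $X$ of
$$\operatorname{Gap}(x):=\max_{z\in X}\langle\mathcal Kx,x-z\rangle .$$
If $X$ is the set of link flows of a road network and $\mathcal K$ gives the travel times, then (1) is the Wardrop equilibrium problem [8]. For unit total demand, $\operatorname{Gap}(x)$ is the *average excess cost*: the mean time that a traveller loses relative to a shortest route.

Izuchukwu, Alakoya, Moutari and Zeng [15] solve such problems by the inertial stochastic reflected iteration
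$$x_{k+1}=(I+\gamma\mathcal J)^{-1}\big(x_k+\varrho(x_k-x_{k-1})-\gamma q_k\big),\qquad \mathbb E[q_k\mid\mathcal F_k]=\mathcal K(2x_k-x_{k-1}).$$
Their aim is to handle non-cocoercive operators with few expensive operations. However, every step projects onto the feasible set, and their traffic examples do this after listing the routes. Recent accelerated and stochastic methods [1, 21, 23] also need the resolvent of $\mathcal J$. In a large network the routes cannot be listed. The standard operation is then the *all-or-nothing assignment*, which sends all demand along shortest routes for given link weights $v$. This is a linear minimization oracle
$$s(v)\in\operatorname*{argmin}_{z\in X}\langle v,z\rangle .$$
We ask how many calls to it are needed.

If $\mathcal K$ is a gradient, the Frank–Wolfe method [9]
$$x_{k+1}=x_k+\tfrac{2}{k+2}\big(s(\mathcal Kx_k)-x_k\big)$$
finds a point with gap $\varepsilon$ in $\mathcal O(LD^2/\varepsilon)$ calls [16]. Here $L$ is the Lipschitz constant and $D$ is the diameter of $X$. Asymmetric interactions between links destroy the potential on which this bound rests. The classical remedy is simplicial decomposition [20], which solves (1) over the convex hull of the oracle answers obtained so far.

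Dimension-free bounds of order $\varepsilon^{-2}$ were proved in [13, 17] for the weaker dual gap $\max_{z\in X}\langle\mathcal Kz,x-z\rangle$. For bilinear saddle problems over general sets, methods that combine oracle answers cannot improve this order [19]. Faster rates on polytopes are known for classes of saddle problems [6, 10, 18]. They depend on the inverse of the facial distance or pyramidal width, which grows polynomially in $m$ even for $m$ parallel links. Bounds for cutting-plane methods [27] are also polynomial in $m$.

We prove three results.

1. If $\mathcal K$ is monotone and $L$-Lipschitz on a known convex set $B\supset X\cup\{0\}$ of diameter $D$ and Gaussian width $w(B)$, then $\widetilde{\mathcal O}(LD\,w(B)/\varepsilon)$ calls give $\operatorname{Gap}\le\varepsilon$ (Theorem 4.3). For networks with routes of at most $H$ links, this is $\widetilde{\mathcal O}(LH^{3/2}/\varepsilon)$ calls with nonnegative weights (Theorem 5.1).
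2. In some networks every flow with gap at most $\varepsilon$ uses $\Omega(\min\{LH^{3/2}/\varepsilon,L^2H^2/\varepsilon^2\})$ routes for one origin–destination pair (Theorem 5.2). The Frank–Wolfe bound is $\mathcal O(LH/\varepsilon)$. Thus, for $\varepsilon\le L\sqrt H$ and up to logarithms, asymmetry multiplies that bound by $\sqrt H$ and leaves the exponent of $\varepsilon$ unchanged.
3. With random demand, random mean-square Lipschitz costs and an oracle that accepts signed weights, a reflected method has expected gap $\mathcal O(N^{-1/2})$ after $N$ calls (Theorem 4.5). This order is optimal when each call sees one scenario (Theorem 5.3).

To our knowledge, the first result is the first bound of order $1/\varepsilon$ for general monotone Lipschitz costs with only logarithmic dependence on the number of links. It concerns oracle calls alone: the method solves auxiliary problems exactly, and we do not bound its running time.

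The proof has two parts. First, we choose the weights by the center-of-gravity method [22], with volume replaced by a Gaussian measure spread over the set of possible cost vectors. This gives an error of order $1/N$, but only of the weak, dual-gap type. Second, we repeatedly put a small toll on everything the oracle has not yet returned. Each round of weak estimates then halves the mass that an equilibrium can place on unknown routes, and logarithmically many rounds control the true gap.

## 2 Preliminaries

Norms are Euclidean, and $\operatorname{proj}_U$ is the projection onto a closed convex set $U$. An operator $F$ is $\mu$-strongly monotone if $\langle Fx-Fy,x-y\rangle\ge\mu\|x-y\|^2$ on its domain, and monotone if this holds with $\mu=0$.

Let $Z$ be a standard Gaussian vector in $\mathbb R^m$. The Gaussian width of a compact set $U$ is $w(U)=\mathbb E\max_{u\in U}\langle Z,u\rangle$. It is unchanged by taking the convex hull. For the convex hull of $V$ points of norm at most $R$, the Gaussian maximal inequality gives
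$$w\le R\sqrt{2\log V}. \tag{2}$$

We write $\mathcal P(S)$ for the finitely supported probability measures on $S\subset\mathbb R^m$, and $\bar\pi$ for the barycenter of $\pi\in\mathcal P(S)$. For a function $f$ on $S$, we put $f(\pi)=\int f\,d\pi$.

**Lemma 2.1** ([12]) *If $Q$ is a nonempty compact convex subset of a Euclidean space and $T$ is a continuous map from $Q$ to that space, then some $x\in Q$ satisfies $\langle Tx,y-x\rangle\ge0$ for all $y\in Q$.*

**Lemma 2.2** (Grünbaum's inequality; [24], Lemma 5.12) *For a probability measure with a log-concave density, every half-space whose boundary passes through the centroid has measure between $1/e$ and $1-1/e$.*

**Lemma 2.3** ([28]) *For any $g_1,\dots,g_n\in\mathbb R^m$,*
$$\mathbb P\big(|\langle g_t,Z\rangle|\le\|g_t\|\text{ for all }t\big)\ge\prod_{t=1}^n\mathbb P\big(|\langle g_t,Z\rangle|\le\|g_t\|\big)\ge0.68^{\,n}.$$

**Lemma 2.4** ([26, 30]) *For every nonempty compact convex $U\subset\mathbb R^m$,*
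$$\mathbb E\exp\max_{u\in U}\big(\langle Z,u\rangle-\tfrac12\|u\|^2\big)\le e^{w(U)}.$$

The maximum in Lemma 2.4 equals $\frac12\|Z\|^2-\frac12\operatorname{dist}(Z,U)^2$. Applying the lemma to $U/r$, for $r>0$, shows that the log-concave measure
$$\nu_{U,r}(dz)=(2\pi r^2)^{-m/2}\exp\Big(-\frac{\operatorname{dist}(z,U)^2}{2r^2}\Big)dz$$
satisfies
$$\nu_{U,r}(\mathbb R^m)\le e^{w(U)/r}. \tag{3}$$

The last lemma is a special case of the Sudakov–Fernique inequality.

**Lemma 2.5** ([29], Theorem 7.2.11) *If $B\subset\mathbb R^m$ is compact and $F:B\to\mathbb R^m$ is $L$-Lipschitz, then $w(F(B))\le L\,w(B)$.*

## 3 Proposed Algorithms

**Assumption 3.1**

(a) $X$ is nonempty, compact and convex. It lies in a known compact convex set $B\ne\{0\}$ that contains $0$ and has diameter at most $D$.

(b) $\mathcal K:B\to\mathbb R^m$ is monotone and $L$-Lipschitz, with $L>0$.

(c) $X$ is accessed through an oracle $s(v)\in\operatorname{argmin}_{z\in X}\langle v,z\rangle$.

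The first algorithm has full access to $\mathcal K$. Fix $0<\varepsilon\le LD^2$ and set
$$\kappa=\frac{LD^2}{\varepsilon},\qquad M=\lceil5+2\log_2\kappa\rceil,\qquad \eta=\frac{\varepsilon}{2M},\qquad \mu=\frac{\varepsilon}{D^2},$$
$$F=\mathcal K+\mu I,\qquad U=\operatorname{conv}F(B).$$
The operator $F$ is $\mu$-strongly monotone and $2L$-Lipschitz.

A *query rule* produces points $v_1,\dots,v_n\in U$. After producing $v_t$, it receives a vector $h_t$ with $\|h_t\|\le D$. We use either of two rules.

**Rule C (centroids).** Let $n=\lceil224MLD\,w(B)/\varepsilon\rceil$, $r=28L\,w(B)/n$ and $Q_0=\mathbb R^m$. At step $t$, let $z_t$ be the centroid of $\nu_{U,r}$ restricted to $Q_{t-1}$, and put $v_t=\operatorname{proj}_Uz_t$. Let $e_t=(z_t-v_t)/\|z_t-v_t\|$, with $e_t=0$ if $z_t=v_t$. On receiving $h_t$, set
$$g_t=h_t+De_t,\qquad Q_t=\{z\in Q_{t-1}:\langle g_t,z-z_t\rangle\le0\}.$$

**Rule G (gradient steps).** Let $n=\lceil64M^2\kappa^2\rceil$, $v_1=F(0)$ and $v_{t+1}=\operatorname{proj}_U(v_t-2Ln^{-1/2}h_t)$.

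The algorithm builds finite sets $S_0\subset S_1\subset\dots\subset S_M$ of oracle answers. For $z\in X$ and $u\in\mathbb R^m$, define the toll and the tolled cost by
$$\tau_j(z)=\eta\cdot\#\{i:1\le i\le j,\ z\notin S_i\},\qquad c_j(u,z)=\langle u,z\rangle+\tau_j(z).$$
Thus $0\le\tau_j\le j\eta$, and $\tau_j=j\eta$ outside $S_j$.

**Algorithm 3.2** Tolled Simplicial Decomposition.

Set $S_0=\{s(F(0))\}$. For $j=0,\dots,M-1$, put $p=2^{-j}$, restart the query rule, and do the following for $t=1,\dots,n$.

1. Take $v_t$ from the rule and call the oracle. Let $s_t$ minimize $c_j(v_t,\cdot)$ over $S_j\cup\{s(v_t)\}$.
2. Find $\alpha_t\in\mathcal P(S_j)$ and $y_t\in B$ such that $x_t=(1-p)\bar\alpha_t+py_t$ satisfies
$$c_j(Fx_t,\alpha_t)=\min_{z\in S_j}c_j(Fx_t,z),\qquad \langle Fx_t-v_t,y-y_t\rangle\ge0\quad\forall y\in B. \tag{4}$$
3. Return $h_t=y_t-s_t$ to the rule.

End the round by setting $S_{j+1}=S_j\cup\{s_1,\dots,s_n\}$.

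After the last round, output $x^*=\bar\alpha^*$, where $\alpha^*\in\mathcal P(S_M)$ satisfies
$$c_M(Fx^*,\alpha^*)=\min_{z\in S_M}c_M(Fx^*,z). \tag{5}$$

Problem (4) is a variational inequality with a continuous operator on the product of a simplex and $B$, and (5) is one on a simplex. Both have solutions by Lemma 2.1, and neither uses the oracle.

**Remark 3.1** Problem (5) is the master problem of [20] with tolls added. Searching in the space of weights and combining the oracle answers follows [17]. The accumulating tolls are an exact-penalty analogue of recursive regularization [2].

Rule C is related to work on domains that are small in the norm used to measure gradients. Guzmán [11] asked whether such domains allow faster convex minimization, and such rates are obtained in [25] through slowly moving selectors of nested convex bodies. Mean width serves as a potential for the Steiner point selector in [4]. These works suggested the form of Lemma 4.1 below.

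For the second algorithm, the oracle and the operator are both random.

**Assumption 3.3** The scenarios $\xi_0,\xi_1,\dots$ are independent copies of a random element $\xi$. There are jointly measurable maps $s(v,\xi)\in B$ and $C(x,\xi)\in\mathbb R^m$ such that, for all $v\in\mathbb R^m$ and $x,y\in B$:

(a) $\mathbb E\,s(v,\xi)=s(v)$ and $\mathbb E\,C(x,\xi)=\mathcal Kx$;

(b) $\mathbb E\|C(x,\xi)-\mathcal Kx\|^2\le\sigma^2$;

(c) $\mathbb E\|C(x,\xi)-C(y,\xi)\|^2\le L^2\|x-y\|^2$.

**Algorithm 3.4** Stochastic Reflected Averaging.

Given $N\ge1$, let $G=2(LD+\sigma)$, $a=D/(G\sqrt N)$ and $b=G/(D\sqrt N)$. Set $x_0=y_0=0$ and $q_0=v_1=C(0,\xi_0)$. For $k=1,\dots,N$, compute
$$\begin{cases}
y_k=\operatorname{proj}_B\big(y_{k-1}-a(q_{k-1}-v_k)\big),\\
x_k=x_{k-1}+(y_k-x_{k-1})/k,\\
q_k=C(x_k,\xi_k)+(k-1)\big(C(x_k,\xi_k)-C(x_{k-1},\xi_k)\big),\\
v_{k+1}=v_k+b\big(s(v_k,\xi_k)-y_k\big).
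\end{cases}$$
Output $v_1,\dots,v_N$. This list represents the point $\hat x=\frac1N\sum_{k=1}^Ns(v_k)\in X$.

**Remark 3.2** In a network the output is a routing policy: a traveller picks $k$ uniformly and takes a shortest route for $v_k$. The flow $\hat x$ is then realized without knowledge of the mean demand.

The extrapolation in $q_k$ appears in [5] for games with linear utilities, and its running average is the estimator of [7] with weights $1/k$. An auxiliary sequence is coupled to a linear oracle through a multiplier in [3]. When the resolvent of $\mathcal J$ is available, a residual rate $N^{-1/2}$ without logarithms is proved in [21] under similar noise assumptions.

## 4 Convergence Analysis

### 4.1 Rate of Convergence with an Exact Oracle

**Lemma 4.1** *Let Assumption 3.1 hold. Under either query rule, and for any adaptively chosen vectors $h_t$ with $\|h_t\|\le D$,*
$$\min_{1\le t\le n}\langle h_t,v_t-u\rangle\le\eta/2\qquad\forall u\in U.$$

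*Proof* Consider Rule C, and write $\nu=\nu_{U,r}$. Lemma 2.2 gives $\nu(Q_t)\ge\nu(Q_{t-1})/e>0$, so all the centroids exist.

Let $u\in U$. Since $v_t$ is the projection of $z_t$, we have $\langle e_t,v_t-u\rangle\ge0$. Hence
$$\begin{aligned}
\langle g_t,z_t-u\rangle&=\langle h_t,v_t-u\rangle+\big(\langle h_t,z_t-v_t\rangle+D\|z_t-v_t\|\big)+D\langle e_t,v_t-u\rangle\\
&\ge\langle h_t,v_t-u\rangle .
\end{aligned}\tag{6}$$

Suppose that $\langle h_t,v_t-u\rangle>2Dr$ for every $t$. By (6), every $g_t$ is nonzero. Lemma 2.5 gives $w(U)/r\le2L\,w(B)/r=n/14$. Therefore Lemma 2.2 and (3) yield
$$\nu(Q_n)\le\big((1-1/e)\,e^{1/14}\big)^n<0.68^{\,n}.$$

On the other hand, $\|g_t\|\le2D$. So (6) shows that $u+rZ\in Q_n$ whenever $|\langle g_t,Z\rangle|\le\|g_t\|$ for all $t$. Since $\operatorname{dist}(z,U)\le\|z-u\|$, the density of $\nu$ dominates that of $u+rZ$. Lemma 2.3 now gives $\nu(Q_n)\ge0.68^{\,n}$, a contradiction. Thus the minimum is at most $2Dr=56LD\,w(B)/n\le\eta/2$.

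For Rule G, put $\gamma=2L/\sqrt n$. Nonexpansiveness of the projection gives
$$2\gamma\langle h_t,v_t-u\rangle\le\|v_t-u\|^2-\|v_{t+1}-u\|^2+\gamma^2D^2 .$$
Sum over $t$ and use $\|v_1-u\|\le2LD$. The minimum is then at most $2LD^2/\sqrt n\le\eta/2$. □

We call $\pi\in\mathcal P(X)$ *$j$-stable* if
$$c_j(F\bar\pi,\pi)\le c_j(F\bar\pi,z)\qquad\forall z\in S_j .$$
That is, no point of $S_j$ improves on the average tolled cost of $\pi$. A stable measure may charge points that the algorithm has never seen. The next lemma bounds their total mass.

**Lemma 4.2** *Let Assumption 3.1 hold and let Algorithm 3.2 generate $S_0,\dots,S_M$. For $0\le j\le M$, every $j$-stable $\pi$ satisfies $\pi(X\setminus S_j)\le2^{-j}$.*

*Proof* The case $j=0$ is trivial. Assume the claim for some $j<M$, and let $\pi$ be $(j+1)$-stable. Put $x=\bar\pi$, $u=Fx\in U$ and $p=2^{-j}$. By definition,
$$c_{j+1}(u,\cdot)=c_j(u,\cdot)+\eta\,\mathbf 1_{X\setminus S_{j+1}}. \tag{7}$$
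The added term is nonnegative and vanishes on $S_j$, so $\pi$ is also $j$-stable. By the induction hypothesis we can write
$$\pi=(1-p)\alpha+p\beta,\qquad\alpha\in\mathcal P(S_j),\quad\beta\in\mathcal P(X).$$

Consider step $t$ of round $j$. By (4),
$$c_j(Fx_t,\alpha_t)\le c_j(Fx_t,\alpha),\qquad \langle Fx_t,y_t-\bar\beta\rangle\le\langle v_t,y_t-\bar\beta\rangle .$$
Add these inequalities with weights $1-p$ and $p$. Monotonicity gives $\langle u,x_t-x\rangle\le\langle Fx_t,x_t-x\rangle$, so
$$\langle u,x_t-x\rangle+(1-p)\big(\tau_j(\alpha_t)-\tau_j(\alpha)\big)\le p\langle v_t,y_t-\bar\beta\rangle. \tag{8}$$

Every $z\in X\setminus S_j$ carries the largest toll $j\eta$, and so $c_j(v_t,z)\ge c_j(v_t,s(v_t))$. Hence $s_t$ minimizes $c_j(v_t,\cdot)$ over all of $X$. In particular,
$$\tau_j(s_t)-\tau_j(\beta)\le\langle v_t,\bar\beta-s_t\rangle. \tag{9}$$

Let $\pi_t=(1-p)\alpha_t+p\delta_{s_t}\in\mathcal P(S_{j+1})$. Its barycenter is $x_t-ph_t$. From (8) and (9),
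$$\begin{aligned}
c_j(u,\pi_t)-c_j(u,\pi)&=\langle u,x_t-x\rangle-p\langle u,h_t\rangle+(1-p)\big(\tau_j(\alpha_t)-\tau_j(\alpha)\big)+p\big(\tau_j(s_t)-\tau_j(\beta)\big)\\
&\le p\langle h_t,v_t-u\rangle .
\end{aligned}$$
Since $\pi$ is $(j+1)$-stable, (7) gives
$$c_j(u,\pi)+\eta\,\pi(X\setminus S_{j+1})=c_{j+1}(u,\pi)\le c_{j+1}(u,\pi_t)=c_j(u,\pi_t).$$
The last two displays hold for every $t$. Also $\|h_t\|\le D$, because $y_t,s_t\in B$. Lemma 4.1 therefore yields
$$\eta\,\pi(X\setminus S_{j+1})\le p\min_t\langle h_t,v_t-u\rangle\le p\eta/2 .$$
This is the claim for $j+1$. □

**Theorem 4.3** *Let Assumption 3.1 hold, let $0<\varepsilon\le LD^2$, and put $M=\lceil5+2\log_2(LD^2/\varepsilon)\rceil$. Algorithm 3.2 outputs a convex combination $x^*$ of oracle answers with $\operatorname{Gap}(x^*)\le\varepsilon$. With the better of the two query rules, it makes at most*
$$1+M\min\left\{\Big\lceil\frac{224MLD\,w(B)}{\varepsilon}\Big\rceil,\ \Big\lceil\frac{64M^2L^2D^4}{\varepsilon^2}\Big\rceil\right\}$$
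*oracle calls, all at points of $\operatorname{conv}F(B)$.*

*Proof* The algorithm makes $1+Mn$ calls, so only the gap needs proof. We first show that
$$c_M(Fx^*,\alpha^*)\le c_M(Fx^*,z)+\varepsilon/4\qquad\forall z\in X. \tag{10}$$
For $z\in S_M$ this follows from (5).

Let $z\notin S_M$ and put $\theta=2^{1-M}$, so that $\theta\le1/(16\kappa^2)$. We place mass $\theta$ at $z$ and let the remaining mass equilibrate. By Lemma 2.1 there is $\alpha\in\mathcal P(S_M)$ such that $x=(1-\theta)\bar\alpha+\theta z$ satisfies
$$c_M(Fx,\alpha)=\min_{z'\in S_M}c_M(Fx,z'). \tag{11}$$
The measure $(1-\theta)\alpha+\theta\delta_z$ has mass $\theta>2^{-M}$ outside $S_M$. By Lemma 4.2 it is not $M$-stable. In view of (11), this forces
$$c_M(Fx,\alpha)<c_M(Fx,z). \tag{12}$$

Put $\Delta=\|Fx-Fx^*\|$. Test (11) with $\alpha^*$, test (5) with $\alpha$, and add. The tolls cancel, leaving $\langle Fx-Fx^*,\bar\alpha-x^*\rangle\le0$. Since $x-\bar\alpha=\theta(z-\bar\alpha)$, we get
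$$\frac{\mu\Delta^2}{4L^2}\le\mu\|x-x^*\|^2\le\langle Fx-Fx^*,x-x^*\rangle\le\theta D\Delta .$$
Hence $D\Delta\le4L^2D^2\theta/\mu=4\kappa^2\theta\varepsilon\le\varepsilon/4$. Now (5) and (12) give
$$\begin{aligned}
c_M(Fx^*,\alpha^*)-c_M(Fx^*,z)&\le c_M(Fx^*,\alpha)-c_M(Fx^*,z)\\
&\le\langle Fx^*-Fx,\bar\alpha-z\rangle\le\varepsilon/4,
\end{aligned}$$
which proves (10).

All tolls lie in $[0,M\eta]=[0,\varepsilon/2]$. Thus (10) implies $\langle Fx^*,x^*-z\rangle\le3\varepsilon/4$ for every $z\in X$. Finally, $\|z\|\le D$ because $0\in B$, and so
$$\langle\mathcal Kx^*,x^*-z\rangle\le\tfrac34\varepsilon+\mu\langle x^*,z-x^*\rangle\le\tfrac34\varepsilon+\tfrac14\mu\|z\|^2\le\varepsilon .\qquad\square$$

**Remark 4.1** If $B$ is a polytope with $V$ vertices, then (2) bounds the number of calls by $\mathcal O\big(\kappa\sqrt{\log V}\log^2(2\kappa)\big)$. This holds for every nonempty compact convex $X\subset B$, whatever its facial structure.

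### 4.2 Rate of Convergence with a Stochastic Oracle

The next lemma is a discrete counterpart of the decay of the gap along best-response dynamics in monotone games [14].

**Lemma 4.4** *Let Assumption 3.1 hold and let $x_0,y_1,\dots,y_N\in B$. For $k\ge1$, put $x_k=\frac1k\sum_{i\le k}y_i$ and $\bar q_k=k\mathcal Kx_k-(k-1)\mathcal Kx_{k-1}$. Then*
$$N\langle\mathcal Kx_N,x_N-z\rangle\le\sum_{k=1}^N\langle\bar q_k,y_k-z\rangle\qquad\forall z\in\mathbb R^m .$$

*Proof* Substituting $y_k-z=k(x_k-z)-(k-1)(x_{k-1}-z)$ and expanding gives
$$\begin{aligned}
\langle\bar q_k,y_k-z\rangle={}&k\langle\mathcal Kx_k,x_k-z\rangle-(k-1)\langle\mathcal Kx_{k-1},x_{k-1}-z\rangle\\
&+k(k-1)\langle\mathcal Kx_k-\mathcal Kx_{k-1},x_k-x_{k-1}\rangle .
\end{aligned}$$
The last term is nonnegative, and the others telescope. □

**Theorem 4.5** *Under Assumptions 3.1 and 3.3, Algorithm 3.4 satisfies*
$$\mathbb E\operatorname{Gap}(\hat x)\le\frac{9D(LD+\sigma)}{\sqrt N}.$$

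*Proof* Write $s_k=s(v_k,\xi_k)$. For $z\in X$, the projection inequality gives
$$2a\langle q_{k-1}-v_k,y_k-z\rangle\le\|y_{k-1}-z\|^2-\|y_k-z\|^2-\|y_k-y_{k-1}\|^2 .$$
Summation by parts gives
$$\sum_{k=1}^N\langle q_k-q_{k-1},y_k-z\rangle=\langle q_N-q_0,y_N-z\rangle+\sum_{k=1}^{N-1}\langle q_k-q_0,y_k-y_{k+1}\rangle .$$
Combining these with Young's inequality, we obtain
$$\sum_{k=1}^N\langle q_k-v_k,y_k-z\rangle\le R_1:=\frac{D^2}{2a}+D\|q_N-q_0\|+\frac a2\sum_{k=1}^{N-1}\|q_k-q_0\|^2. \tag{13}$$

Let $u=\mathcal Kx_N+LD(\hat x-x_N)/\|\hat x-x_N\|$, where the quotient is zero if $\hat x=x_N$. Expanding $\|v_{k+1}-u\|^2$ and summing gives, on every sample path,
$$\sum_{k=1}^N\langle y_k-s_k,v_k-u\rangle\le R_2:=\frac{\|u-q_0\|^2}{2b}+\frac{bND^2}{2}. \tag{14}$$

Put $\delta_k=q_k-\bar q_k$ and $\delta_k'=s_k-s(v_k)$. The $k$th terms on the left of (13) and (14) add up to
$$\langle\bar q_k,y_k-z\rangle+\langle v_k,z-s(v_k)\rangle+\langle u,s(v_k)-y_k\rangle+\langle\delta_k,y_k-z\rangle-\langle\delta_k',v_k-u\rangle .$$
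The second term is nonnegative. By Lemma 4.4, the first and third terms, summed over $k$, are at least
$$\begin{aligned}
N\langle\mathcal Kx_N,x_N-z\rangle+N\langle u,\hat x-x_N\rangle&=N\langle\mathcal Kx_N,\hat x-z\rangle+NLD\|\hat x-x_N\|\\
&\ge N\langle\mathcal K\hat x,\hat x-z\rangle .
\end{aligned}$$
Maximizing over $z\in X$ yields
$$\begin{aligned}
N\operatorname{Gap}(\hat x)\le{}&R_1+R_2+D\Big\|\sum_k\delta_k\Big\|+\|u-q_0\|\,\Big\|\sum_k\delta_k'\Big\|\\
&-\sum_k\langle\delta_k,y_k\rangle+\sum_k\langle\delta_k',v_k-q_0\rangle .
\end{aligned}\tag{15}$$

The vectors $x_k,y_k,v_k$ depend only on $\xi_0,\dots,\xi_{k-1}$. Hence $\delta_k$ and $\delta_k'$ are martingale differences, and the last two sums in (15) have mean zero.

Since $(k-1)\|x_k-x_{k-1}\|\le D$, Assumption 3.3 and Minkowski's inequality give
$$\mathbb E\|q_k-q_0\|^2\le G^2,\qquad\mathbb E\|u-q_0\|^2\le G^2,\qquad\mathbb E\|\delta_k\|^2\le G^2/4,\qquad\|\delta_k'\|\le D .$$
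Thus $\mathbb ER_1\le GD\sqrt N+GD$ and $\mathbb ER_2\le GD\sqrt N$. By orthogonality of martingale differences and the Cauchy–Schwarz inequality, the next two terms in (15) have means at most $\frac12GD\sqrt N$ and $GD\sqrt N$. The total is at most $\frac92GD\sqrt N$, as claimed. □

## 5 Applications to Traffic Network Problems

Consider a directed network with $m$ links, where parallel links are allowed. A *commodity* $i$ is an origin–destination pair together with a nonempty set $\mathcal R_i$ of admissible routes. Every route is a path of at most $H\le m$ links. The demands $d_i\ge0$ sum to one. Writing $\mathbf 1_R$ for the incidence vector of a route $R$, we set
$$X=\sum_id_i\operatorname{conv}\{\mathbf 1_R:R\in\mathcal R_i\},\qquad B_H=\Big\{x\in[0,1]^m:\sum_ax_a\le H\Big\}.$$
One oracle call returns one shortest admissible route for each commodity, with a fixed rule for ties.

The set $B_H$ contains $X$ and does not depend on the routes. Its diameter is at most $\sqrt{2H}$. It has at most $(em/H)^H$ vertices, each of norm at most $\sqrt H$. By (2), we may therefore take
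$$B=B_H,\qquad D=\sqrt{2H},\qquad w(B)\le H\sqrt{2\log(em/H)}. \tag{16}$$

### 5.1 Deterministic Setting

**Theorem 5.1** *Let $\mathcal K:B_H\to\mathbb R_+^m$ be monotone and $L$-Lipschitz, and let $\rho=LH/\varepsilon\ge1$. Algorithm 3.2 finds a feasible route flow with average excess cost at most $\varepsilon$ using*
$$\mathcal O\Big(\min\Big\{\rho\sqrt{H\log(em/H)}\,\log^2(2\rho),\ \ \rho^2\log^3(2\rho)\Big\}\Big)$$
*all-or-nothing assignments, all with nonnegative weights. The implied constant is absolute. The same bound holds for the number of routes used by each commodity.*

*Proof* Insert (16) into Theorem 4.3. The weights are nonnegative because $F=\mathcal K+\mu I$ maps $B_H$ into $\mathbb R_+^m$. Each call contributes at most one route per commodity. □

The lower bound concerns the number of routes, so it does not depend on how a flow is computed.

**Theorem 5.2** *Let $H,N\ge1$ be integers and $L>0$. There is an acyclic network with two commodities, at most $7NH$ links and routes of at most $H$ links, together with an affine, monotone, $L$-Lipschitz cost $\mathcal K:B_H\to\mathbb R^m_+$, that has the following property. Every feasible flow $x$ in which the first commodity uses at most $N$ routes satisfies*
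$$\operatorname{Gap}(x)\ge\frac{LH}{34}\min\Big\{\frac1{\sqrt N},\frac{\sqrt H}{N}\Big\}.$$

*Proof* Put
$$k=\min\{N,H\},\qquad q=\lceil2N/k\rceil,\qquad n=kq,\qquad\ell=\lfloor H/k\rfloor,\qquad\gamma=L\sqrt{H\ell}.$$
Then $2N\le n\le3N$ and $\ell\ge H/(2k)$.

Each commodity has demand $1/2$, and the two use disjoint links. The first has $n$ disjoint parallel routes $R_1,\dots,R_n$ of $H$ links each. The second crosses $k$ stages in series. Each stage consists of $q+1$ disjoint parallel segments of $\ell$ links, one of which we call the bypass. The other segments, over all stages, are $T_1,\dots,T_n$. Let $I_j$ be the set of their indices in stage $j$. The number of links is $nH+(n+k)\ell\le7NH$.

For $x\in B_H$, let $f_i$ and $g_i$ be the averages of $x$ over the links of $R_i$ and of $T_i$. Define
$$(\mathcal Kx)_a=\begin{cases}\gamma g_i/H,&a\in R_i,\\ \gamma\big(1+\frac1{2n}-f_i\big)/\ell,&a\in T_i,\\ \gamma/\ell,&a\text{ on a bypass.}\end{cases}$$
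These costs are nonnegative on $B_H$. The vectors $\phi_i=\mathbf 1_{R_i}/\sqrt H$ and $\psi_i=\mathbf 1_{T_i}/\sqrt\ell$ are orthonormal, and the linear part of $\mathcal K$ is $L\sum_i(\phi_i\psi_i^\top-\psi_i\phi_i^\top)$. This matrix is skew-symmetric with norm $L$, so $\mathcal K$ is monotone and $L$-Lipschitz.

For feasible $x$, the numbers $f_i$ and $g_i$ are the flows on $R_i$ and $T_i$. The products $f_ig_i$ cancel in the total cost, which gives
$$\langle\mathcal Kx,x\rangle=\frac\gamma2\Big(k+\frac1n\sum_ig_i\Big).$$
Choosing the cheapest $R_i$ and the cheapest segment in each stage gives
$$\min_{z\in X}\langle\mathcal Kx,z\rangle=\frac\gamma2\Big(\min_ig_i+k-\sum_{j=1}^k\max_{i\in I_j}\big(f_i-\tfrac1{2n}\big)_+\Big).$$
Subtract, and use that $\sum_if_i=1/2$ with at most $N\le n/2$ nonzero terms:
$$\operatorname{Gap}(x)\ge\frac{\gamma}{2q}\sum_i\big(f_i-\tfrac1{2n}\big)_+\ge\frac\gamma{2q}\Big(\frac12-\frac N{2n}\Big)\ge\frac\gamma{8q}\ge\frac{LH\sqrt k}{24\sqrt2\,N}.$$
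Since $24\sqrt2<34$, the proof is complete. □

**Remark 5.1** Suppose that a method learns the sets $\mathcal R_i$ only through the oracle and must always output a feasible route flow. Then it can load only routes that the oracle has returned, since deleting all other routes leaves every answer valid. By Theorem 5.2, a budget of $N$ calls guarantees gap $\varepsilon$ on all networks with at most $7NH$ links only if
$$N\ge\min\{\rho\sqrt H/34,\ (\rho/34)^2\}.$$
Thus Theorem 5.1 is optimal up to its logarithmic factors. The construction uses link interactions of both signs, and its size grows with $N$. On a fixed small network, dimension-dependent methods can need fewer calls.

### 5.2 Stochastic Setting

Now let the demand vector $d(\xi)$ be random, with nonnegative entries that sum to one. For example, $\xi$ may be a single sampled trip, in which case a call is one shortest-path computation. We seek the equilibrium for the unknown mean demand $d=\mathbb E\,d(\xi)$, which defines $X$ and the gap.

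Let $s(v,\xi)$ load $d(\xi)$ on the shortest admissible routes for $v$. Then $s(v,\xi)\in B_H$ and $\mathbb E\,s(v,\xi)=s(v)$. Algorithm 3.4 may produce negative weights, so here the oracle must accept them. This causes no difficulty when the admissible routes of each commodity are listed, or are the paths of an acyclic subnetwork. A *routing policy* assigns to each commodity a probability distribution on its routes.

**Theorem 5.3** *Let $H,N\ge1$ be integers and $L>0$.*

*(i) Suppose that $\mathcal K$ is monotone on $B_H$, the random costs satisfy Assumption 3.3, and the oracle accepts signed weights. Then the policy of Algorithm 3.4 satisfies*
$$\mathbb E\operatorname{Gap}(\hat x)\le\frac{18LH+9\sigma\sqrt{2H}}{\sqrt N}.$$

*(ii) There is a network with routes of $H$ links and known costs $\mathcal Kx=Lx$ on which every method that sees $N$ demand scenarios and outputs a routing policy has expected gap at least $LH/(64\sqrt N)$ for some demand distribution.*

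*Proof* Part (i) is Theorem 4.5 with $D=\sqrt{2H}$.

For (ii), take two disjoint parallel corridors of $H$ links. Commodity $0$ may use both, commodity $1$ only the first, and commodity $2$ only the second. Let $\delta=1/(8\sqrt N)$. Under the law $P_\pm$, a scenario is one trip, whose commodity is $0$, $1$ or $2$ with probabilities $\frac12$, $\frac14\pm\delta$ and $\frac14\mp\delta$.

A policy is determined by the fraction $\lambda$ of commodity $0$ sent to the first corridor. The first corridor then costs $LH(\lambda-\frac12\pm2\delta)$ more than the second. Hence the gap is at least $LH\delta/2$ under $P_+$ if $\lambda\ge\frac12$, and under $P_-$ if $\lambda<\frac12$.

The Kullback–Leibler divergence between the two laws of $N$ scenarios is
$$2N\delta\log\frac{1+4\delta}{1-4\delta}\le32N\delta^2=\frac12 .$$
By Pinsker's inequality, their total variation distance is at most $\frac12$. Thus $P_+(\lambda\ge\frac12)+P_-(\lambda<\frac12)\ge\frac12$, also for randomized methods. Under one of the two laws, the expected gap is therefore at least $LH\delta/8=LH/(64\sqrt N)$. □

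## 6 Conclusion

For nonnegative monotone Lipschitz link costs on $B_H$ and fixed demand, the worst-case number of all-or-nothing assignments on large networks is $\min\{LH^{3/2}/\varepsilon,L^2H^2/\varepsilon^2\}$, up to logarithms. Losing the potential therefore leaves the Frank–Wolfe exponent of $\varepsilon$ intact. Sampling the demand does change it: with known costs, signed weights and one scenario per call, the optimal number of calls is $\Theta(L^2H^2/\varepsilon^2)$, even for separable costs.

We have not determined which logarithmic factors in Theorem 5.1 are necessary. It also remains open whether its oracle bound can be attained with cheap iterations.
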